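# A Smoothness Threshold for the Dimension of Registered Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Registration to principal components warps a sample of curves into, or close to, a linear space of low dimension. Kneip and Ramsay showed that $k+2$ dimensions suffice for curves with $k$ peaks and valleys. We consider $n$ curves that share $k$ such features. Successive feature heights differ by at least a fixed amount, and each height belongs to a fixed Hölder ball of smoothness $m$ in $d$ latent variables.

There is a threshold at $m=d$. If $m>d$, the curves can be registered exactly into $O(\log\log n)$ dimensions, however large $k$ is. If $m<d$, the worst-case dimension for uniform error $\varepsilon$ is $\min\{k,\,n^{1-m/d},\,\varepsilon^{-2(d-m)/(d+m)}\}$ up to logarithmic factors. Procedures that align the features need order $\min\{k,\,n,\,\varepsilon^{-d/m}\}$ dimensions in the worst case.

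Under stronger smoothness and nondegeneracy assumptions, curves whose features are already aligned have a consistent registration, by warping functions arbitrarily close to the identity in $C^r$, after which the covariance eigenvalues decay doubly exponentially, uniformly in $k$.

## 1 Introduction to the dimension problem

Suppose that curves $x_1,\ldots,x_n$ on a closed interval pass through the same sequence of peaks and valleys, at times and heights that differ from curve to curve. Kneip and Ramsay (2008) proposed to look for increasing warping functions $h_i$ and a few components $\xi_1,\ldots,\xi_p$ such that

$$x_i[h_i(t)]\approx\sum_{l=1}^p\theta_{il}\,\xi_l(t). \tag{1}$$

The attraction of this proposal is that $p$ may be much smaller with warping than without it. This paper asks how much smaller.

Proposition 1 of Kneip and Ramsay (2008) gives equality in (1) with $p\le k+2$ when the curves have at most $k$ local extrema. It uses polynomials with prescribed extreme values, whose existence goes back to Davis (1957). The bound says little about long records. Their own handwriting data, for example, consist of fifty strokes and were registered to three components.

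In a long record it is natural to suppose that the many feature heights are driven by a few latent variables, and there is no reason for the dependence to be linear. Warping cannot change the height of a peak. One might therefore expect that nonlinear variation among the heights must be paid for with additional components, as it is in ordinary principal components analysis. We show that this is true of procedures that align the features, and far from true of (1).

Earlier work has addressed other aspects of the model. Alignment of features was studied by Kneip and Gasser (1992). Wagner and Kneip (2019) developed registration to linear spaces for curves of bounded shape variation. Chakraborty and Panaretos (2021) proved identifiability for rank one and gave counterexamples for rank two. In numerical analysis, warping is used to accelerate the approximation of parametrized families by linear spaces (Taddei, 2020), and Rim, Peherstorfer and Mandli (2023) defined a corresponding version of the Kolmogorov width. Driemel, Höckendorff, Psarros and Sohler (2026) consider algorithms for a related decomposition under the Fréchet distance. For the classes studied here, we know of no earlier upper bound better than the one obtained by aligning features, and of no lower bound that holds for arbitrary warping functions.

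Section 2 defines the problem and gives the dimension needed when features are aligned. Section 3 contains the main theorem. Section 4 shows that, for sufficiently regular curves, the reduction in dimension persists when the warping functions must be small and smooth and the procedure must be consistent. Proofs are in the appendices.

## 2 Curves with latent structure

### 2.1 Features and warping functions

Curves are continuous functions on a compact interval, and $\mathcal H$ is the group of increasing homeomorphisms of that interval, with identity $\mathcal I$. We write $\|\cdot\|$ for the supremum norm of a function or a vector, and $D$ for differentiation.

A curve $x$ *has $k$ features*, $k\ge1$, if the interval has a partition $\tau_0<\cdots<\tau_{k+1}$ such that $(-1)^jx$ is strictly increasing on $[\tau_j,\tau_{j+1}]$ for $0\le j\le k$. The features are located at $\tau_1,\ldots,\tau_k$. Those with odd index are peaks, which can always be arranged by a change of sign. The *heights* of $x$ are $a_j(x)=x(\tau_j)$, $0\le j\le k+1$.

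**Lemma 1:** If $x$ and $v$ have $k$ features and corresponding heights differ by at most $\varepsilon\ge0$, then $\|x\circ h-v\|\le\varepsilon$ for some $h\in\mathcal H$ that maps the features of $v$ to those of $x$.

Indeed, let $A_j$ be the affine map taking $a_j(v),a_{j+1}(v)$ to $a_j(x),a_{j+1}(x)$. On the $j$th monotone piece of $v$ put $h=x^{-1}\circ A_j\circ v$, inverting the $j$th piece of $x$.

### 2.2 Registered dimension

For a set $\mathcal A$ of curves, let $\dim_\varepsilon\mathcal A$ be the least $p\ge1$ with the following property. There is a linear space $V$ of curves, of dimension at most $p$, such that every $x\in\mathcal A$ satisfies $\|x\circ h-v\|\le\varepsilon$ for some $h\in\mathcal H$ and $v\in V$. Thus $\dim_0\mathcal A$ is the number of components needed for equality in (1).

Fix an integer $d\ge1$ and real numbers $m>0$ and $M\ge2$. Put $Z=[0,1]^d$ and $s=\lceil m\rceil-1$. The Hölder ball $\mathcal F$ consists of the functions on $Z$ whose partial derivatives of order at most $s$ are bounded by $M$, and whose derivatives of order $s$ are Hölder continuous with exponent $m-s$ and constant $M$.

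A *family* is a collection $\{x_z:z\in Z\}$ of curves with $k$ features whose heights $a_j(z)=a_j(x_z)$ satisfy

$$a_0,\ldots,a_{k+1}\in\mathcal F,\qquad (-1)^j[a_{j+1}(z)-a_j(z)]\ge1\quad(0\le j\le k,\ z\in Z). \tag{2}$$

Nothing is assumed about the locations of the features or about the monotone pieces between them. Define

$$P(n,k,\varepsilon)=\max\dim_\varepsilon\mathcal A,$$

where the maximum is over all families and all subsets $\mathcal A$ of at most $n$ of their curves. We allow $1\le n\le\infty$ and $0\le\varepsilon\le1/2$, with $1/0=\infty$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $m$ and $M$.

### 2.3 Aligning the features

Let $P_{\rm al}(n,k,\varepsilon)$ be defined in the same way, but with the requirement that all the curves $x\circ h$ have their features at the same locations. This covers every form of landmark registration that aligns all extrema, whatever it does between the landmarks.

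**Proposition 1:** With $q_0=\min\{k,\,n,\,\varepsilon^{-d/m}\}$, we have $cq_0\le P_{\rm al}(n,k,\varepsilon)\le Cq_0$.

A proof is given in Appendix B. In particular, an exact fit with aligned features can require a number of components proportional to $\min(k,n)$, however large $m$ is.

## 3 The dimension of registered curves

### 3.1 The threshold

**Theorem 1:** For families satisfying (2), the following bounds hold with $\nu=\min(n,1/\varepsilon)$.

a) If $m>d$, then $P(n,k,\varepsilon)\le C\log\log(3\nu)$.

b) If $m=d$, then $P(n,k,\varepsilon)\le C\log^5(2\nu)$.

c) If $m<d$, then

$$\frac{c\,q}{\log(2q)}\le P(n,k,\varepsilon)\le C\,q\log^4(2q),\qquad q=\min\Big\{k,\ n^{1-m/d},\ \varepsilon^{-2(d-m)/(d+m)}\Big\}.$$

The upper bounds are proved in Appendix A and the lower bound in Appendix B.

To see the size of the effect, let the number of features be unrestricted. With two latent variables and $m=3$, alignment needs order $n$ components for an exact fit and order $\varepsilon^{-2/3}$ for error $\varepsilon$. Model (1) needs $O(\log\log n)$ and $O(\log\log(1/\varepsilon))$. With three latent variables and Lipschitz heights, the orders $n$ and $\varepsilon^{-3}$ become $n^{2/3}$ and $\varepsilon^{-1}$, up to logarithms. Note also that the exponent of $1/\varepsilon$ in c) is less than 2 for every $d$, whereas $d/m$ is unbounded.

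### 3.2 Why misalignment helps

Take $d=1$, a twice continuously differentiable $f$, and a constant $A>\|D^2f\|/2$. The curve

$$v_z(t)=f(t)+(z-t)Df(t)-A(z-t)^2$$

has derivative $(z-t)[D^2f(t)+2A]$. It therefore has a single peak, of height $f(z)$, at $t=z$. Yet $v_z$ is a combination of three fixed functions with scores $1,z,z^2$, and these scores do not depend on $f$. The same scores can serve any number of peaks, each with its own $f$. The nonlinear function is stored in the components, and each curve reads off its own value by peaking at its own time.

For $d>1$, a single time must encode the whole vector $z$. This resembles the superposition theorem of Kolmogorov (1957), especially in the Cantor set form given by Schmidt-Hieber (2021). The new difficulty is that the stored function must not create additional extrema, so its total variation must be controlled.

Storing corrections of size $\delta$ for $N$ cells of $Z$ costs variation of order $N\delta$, and leaves a remainder of size $N^{-m/d}$. A fixed number of components can thus turn a remainder $\delta$ into one of roughly $\delta^{m/d}$. When $m>d$, iteration gives the double logarithm.

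### 3.3 A limit on what warping can do

The lower bound must hold for all warping functions, including those that place the first feature of one curve after the last feature of another. It follows from a counting result that makes no use of latent structure.

**Proposition 2:** Let $T\ge\beta>0$, $(1+\sqrt p)\varepsilon\le\beta$ and $J=2pT/\beta$. Consider all $N$-tuples of curves that start at zero, have total variation at most $T$ each, and satisfy $\dim_\varepsilon\{x_1,\ldots,x_N\}\le p$. These tuples can be divided into at most

$$(5N)^J\,(5J\sqrt p)^{Np}$$

classes such that, whenever $(x_i)$ and $(x_i')$ are in the same class, $\|x_i-x_i'\circ g_i\|\le6\beta$ for some $g_1,\ldots,g_N\in\mathcal H$.

Roughly speaking, the first factor counts the components and the second counts the scores.

## 4 Registration by small and smooth warping functions

In practice warping functions are kept smooth and close to the identity. Kneip and Ramsay (2008) also ask that a procedure be *consistent*. A measurable map $\mathcal R$ from a set $\mathcal X$ of curves into $\mathcal H$ is consistent if $\mathcal S=\{x\circ\mathcal R(x):x\in\mathcal X\}$ is a convex subset of $\mathcal X$ and $\mathcal R=\mathcal I$ on $\mathcal S$. One might hope that these requirements exclude the behavior in Theorem 1 a). For sufficiently regular families they do not.

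Take the interval to be $[0,k+1]$, and write $\|\cdot\|_r$ for the $C^r$ norm. Suppose that, for some integer $r\ge1$ and some $M_1$, a family satisfies

$$\|x_z\|_{r+5}\le M_1,\qquad \|x_z-x_{z'}\|\le M_1\|z-z'\|, \tag{3}$$

$$(-1)^jDx_z(t)\ge \operatorname{dist}(t,\{1,\ldots,k\})/M_1\quad\text{for } t\in[j,j+1],\ 0\le j\le k. \tag{4}$$

The features are then nondegenerate and already aligned at $1,\ldots,k$.

**Theorem 2:** Assume (2), (3), (4) and $m>(r+3)d$, and let $0<\kappa<1$. The following statements hold with constants depending only on $d,m,M,M_1,r$ and $\kappa$.

a) There is a consistent registration procedure $\mathcal R$, defined on a set of curves with $k$ features that contains the family, such that $\|\mathcal R(x)-\mathcal I\|_r\le\kappa$ for all $x$ and, for suitable curves $\xi_1,\xi_2,\ldots$ and all $p\ge1$,

$$\sup_{z\in Z}\ \min_{\theta_1,\ldots,\theta_p}\Big\|x_z\circ\mathcal R(x_z)-\sum_{l=1}^p\theta_l\xi_l\Big\|\le C\exp(-e^{cp}). \tag{5}$$

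b) Any $n$ curves of the family can be registered exactly into a linear space of dimension at most $C\log\log(3n)$, by warping functions with $\|h_i-\mathcal I\|_r\le\kappa$.

A proof is given in Appendix C.

Let $z$ have any distribution, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of the registered curve with respect to normalized Lebesgue measure. By (5) and the optimality of principal components,

$$\sum_{l>p}\lambda_l\le C^2\exp(-2e^{cp}).$$

The rate in (5) is produced by the warping, and is not a consequence of the assumptions alone. The heights used for the lower bound in Proposition 1 can be realized by adding smooth unimodal bumps at the peaks of a fixed regular curve. For $M_1$ large enough, independently of $k$, the resulting families satisfy (3) and (4). Without warping they need order $\min\{k,\varepsilon^{-d/m}\}$ components for uniform error $\varepsilon$.

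## 5 Discussion and Conclusions

Registration to principal components can lower dimension in two ways. It can remove differences in timing, as it was designed to do. It can also introduce differences in timing that absorb nonlinear variation in amplitude. Theorem 1 measures the second effect for families satisfying (2), and shows that it changes abruptly at $m=d$.

For data compression this is an advantage of the method over landmark registration. For interpretation it calls for care. An exact fit with far fewer components than curves or features does not by itself show that the heights follow a linear model, or that the original features were out of alignment. By Theorem 2, consistency and constraints on finitely many derivatives of the warping functions do not remove this possibility.

The results have limits. They concern the best registration and not the output of a particular algorithm. Our constructions use the latent values, depend discontinuously on them, and have constants that can be large. Curves whose features appear or disappear are not covered. Finally, we have not proved that the double logarithm is necessary. We do not know whether, for $m>d\ge2$, the quantity $P(n,k,0)$ is bounded uniformly in $n$ and $k$.

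## 6 Appendix A: Upper bounds in Theorem 1

### A.1 Separators

We use a standard form of the lemma of Johnson and Lindenstrauss (1984):

(JL) For $0<\rho\le1$ there is an $N\times N$ matrix of rank at most $C\rho^{-2}\log(2N)$ whose entries differ from those of the identity by at most $\rho$.

By Hoeffding's inequality, the Gram matrix of $N$ normalized random sign vectors of that length has this property with positive probability.

For $1\le i<N$, a *separator for cut $i$* is a vector $u\in\mathbb R^N$ with $u(l)\le-1$ for $l\le i$ and $u(l)\ge1$ for $l>i$.

**Lemma 2:** There is a subspace of $\mathbb R^N$ that contains a separator $u_i$ for every cut $i$ and satisfies whichever of the following we choose:

a) for a given $\alpha>0$, its dimension is bounded in terms of $\alpha$ alone, and $\|u_i\|\le6N^\alpha$;

b) its dimension is at most $C\log^4(2N)$, and $\|u_i\|\le3$.

Bounds of type b) are known from work on approximate rank; see Alon, Lee, Shraibman and Vempala (2013).

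*Proof:* Assume $N\ge2$. For a), choose an integer $B$ with $B^\alpha\ge100$, and let $K=\lceil\log_BN\rceil$. Identify $1,\ldots,N$ with the first $N$ words $w=(w_0,\ldots,w_{K-1})$ over $\{1,\ldots,B\}$ in lexicographic order. Put

$$A(w)=\sum_{a<b}10^{-a-b}\operatorname{sgn}(w_a-w_b),$$

$$F(w,w')=\sum_{a,b}10^{-a-b}\operatorname{sgn}(w_a-w'_b)+A(w)-A(w').$$

If $w_0=w_0'$, all terms involving the index 0 cancel. Then $F(w,w')$ is $1/100$ times its value for the two words with their first letters deleted. If $w_0\ne w_0'$, then

$$|F(w,w')-\operatorname{sgn}(w_0-w_0')|\le2[(10/9)^2-1]<1/2.$$

Hence $F(w,w)=0$. For $w\ne w'$, the value $F(w,w')$ is positive exactly when $w>w'$, and $100^{1-K}/2\le|F(w,w')|\le3/2$.

For consecutive words $w'<w''$, the vector $2\cdot100^{K-1}[F(\cdot,w')+F(\cdot,w'')]$ is therefore a separator for the cut between them. Its norm is at most $6\cdot100^{K-1}\le6N^\alpha$. Every $F(\cdot,w')$ lies in the span of the constant vector, $A$, and the $B$ vectors $w\mapsto\sum_a10^{-a}1\{w_a=i\}$.

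For b), let $K=\lfloor\log_2N\rfloor+1$. Each set $\{1,\ldots,i\}$ is a disjoint union of dyadic blocks with distinct lengths among $1,2,\ldots,2^{K-1}$. For each length, (JL) gives a space of dimension at most $CK^3$ that approximates the indicator of every block of that length within $1/(4K)$. The sum of these $K$ spaces contains a vector $v$ within $1/4$ of the indicator of $\{1,\ldots,i\}$. Adjoin the constants and take $u_i=2-4v$. ∎

### A.2 Piecewise polynomials

Let $0\le e_0<e_1<\cdots$ be integers. The *cubes of level $l$* are the dyadic cubes of side $2^{-e_l}$ that partition $Z$, taken half-open except at the upper faces of $Z$. Let $Q_l(z)$ be the one containing $z$.

For $f\in\mathcal F$, let $T_lf$ equal, on each cube of level $l$, the Taylor polynomial of $f$ of degree $s$ at the lower corner. There is a constant $C_0$ such that

$$\|f-T_lf\|\le\delta_l:=C_02^{-me_l}.$$

Let $\Pi_l$ be the space of functions on $Z$ that equal one and the same polynomial of degree at most $s$ on every cube of level $l$, in coordinates measured from the lower corner of that cube. Its dimension is $\binom{s+d}{d}$, whatever the level.

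For a cube $Q$ of level $l$, let $f_Q\in\Pi_l$ be the function that agrees on $Q$ with $T_lf-T_{l-1}f$, where $T_{-1}=0$. An element of $\Pi_l$ has the same supremum norm on every cube of level $l$. Therefore

$$T_Lf(z)=\sum_{l=0}^Lf_{Q_l(z)}(z),\qquad \|f_Q\|\le2\delta_{l-1}\ \text{ if $Q$ has level } l\ge1. \tag{6}$$

### A.3 Constructing the curves

Fix $L\ge0$ and $0<\eta\le\delta_L$. Let $z_1,\ldots,z_N$ lie in one cube of level 0, numbered so that the points in any cube of level at most $L$ are consecutive. The *level of cut $i$* is the least $l\le L$ with $Q_l(z_i)\ne Q_l(z_{i+1})$, or $L+1$ if there is none. With $C_1=2+4/(1-2^{-m})$, put

$$\Delta_i=C_1\delta_{l-1}\ \text{ for a cut of level } l\le L,\qquad \Delta_i=2\eta\ \text{ for a cut of level } L+1.$$

**Lemma 3:** Suppose that a subspace $E_0\subset\mathbb R^N$ contains separators $u_i$ with

$$\sum_{i<N}\Delta_i\|u_i\|\le1/20. \tag{7}$$

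Let $b_0,\ldots,b_{k+1}\in\mathbb R^N$ satisfy $(-1)^j[b_{j+1}(i)-b_j(i)]\ge1/2$. For $1\le j\le k$, suppose that there are $f_j\in\mathcal F$ and $c_j\in\mathbb R$ with $|b_j(i)-T_Lf_j(z_i)-c_j|\le\eta$ for all $i$.

Then there are curves $v_1,\ldots,v_N$ with $k$ features and heights $a_j(v_i)=b_j(i)$ that span a space of dimension at most $\dim E_0+C(L+1)$. No two of them have a feature at the same location.

*Proof:* Put $G_i=2\sum_{l<i}\Delta_lu_l\in E_0$, and define $g\in\mathbb R^N$ by $g(i)=G_i(i)$. Identify functions on $Z$ with their vectors of values at $z_1,\ldots,z_N$, and let

$$E=E_0+\Pi_0+\cdots+\Pi_L+\operatorname{span}\{g,b_0,b_{k+1}\}.$$

This space contains the constants and satisfies the stated dimension bound. It suffices to find a path in $E$ whose coordinates are the required curves.

Fix $1\le j\le k$, and define vectors $w_i\in E$ by

$$w_i=\sum_{l=0}^L(f_j)_{Q_l(z_i)}+[b_j(i)-T_Lf_j(z_i)]\,\mathbf 1 .$$

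By (6), $w_i(i)=b_j(i)$. If cut $i$ has level $l$, the summands of lower level in $w_i$ and $w_{i+1}$ coincide, so that

$$\|w_{i+1}-w_i\|\le\sum_{l'=l}^L4\delta_{l'-1}+2\eta\le\Delta_i .$$

Now set $\gamma^j_i=w_i+(-1)^{j+1}(G_i-g)\in E$. Then $\gamma_i^j(i)=b_j(i)$ and

$$\gamma^j_{i+1}-\gamma^j_i=w_{i+1}-w_i+(-1)^{j+1}2\Delta_iu_i .$$

For odd $j$, this increment is positive in coordinates $l>i$ and negative in coordinates $l\le i$. Along the polygon $\gamma_1^j,\ldots,\gamma_N^j$, coordinate $l$ therefore rises strictly until vertex $l$, where it equals $b_j(l)$, and then falls strictly. For even $j$ the directions are reversed.

By (7), the increments have total norm at most $3/20$. Hence every $\gamma_i^j$ is within $3/20$ of $b_j$. Consider the polygonal path through

$$b_0,\ \gamma^1_1,\ldots,\gamma^1_N,\ \ldots,\ \gamma^k_1,\ldots,\gamma^k_N,\ b_{k+1}.$$

Since $2\cdot3/20<1/2$, every coordinate moves strictly in direction $(-1)^j$ on the segment from block $j$ to block $j+1$, where $b_0$ and $b_{k+1}$ count as blocks. The coordinates of this path have all the stated properties. ∎

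### A.4 Exact registration

Let $n<\infty$. Since $\dim_0$ is subadditive under unions, we may split the sample into groups, each within one cube of level 0. To each group we apply Lemma 3 with $b_j(i)=a_j(z_i)$, $f_j=a_j$, $c_j=0$ and $\eta=\delta_L$, followed by Lemma 1. It remains to arrange (7).

*The case $m>d$.* Choose $\lambda>1$ and $\alpha>0$ with $\mu=m-\lambda(1+\alpha)d>0$. Take $e_0\ge2/(\lambda-1)$ and

$$e_l=\lfloor\lambda e_{l-1}\rfloor,\qquad\text{so that}\qquad e_l\ge\tfrac12(1+\lambda)\,e_{l-1}. \tag{8}$$

Let $L\ge0$ be least with $2^{de_{L+1}}\ge n$. Then $L+1\le C\log\log(3n)$. Use one group for each cube of level 0.

For each $1\le l\le L+1$, the cuts of level at most $l$ divide a group into at most $2^{de_l}$ blocks. Apply Lemma 2 a) to the vectors that are constant on these blocks, and let $E_0$ be the sum of the resulting $L+1$ spaces. Then $\dim E_0\le C(L+1)$ and

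$$\sum_i\Delta_i\|u_i\|\le C\sum_{l\ge1}2^{(1+\alpha)de_l-me_{l-1}}\le C\sum_{e\ge e_0}2^{-\mu e},$$

with $C$ independent of $e_0$. A large constant $e_0$ gives (7). There are at most $2^{de_0}$ groups, so $P(n,k,0)\le C\log\log(3n)$.

*The case $m\le d$.* For an integer $e_*\ge0$, put $S=2^{(d-m)e_*}$ if $m<d$, and $S=e_*+1$ if $m=d$. Let $A$ be a large constant, and let $e_0$ be least with $2^{de_0}\ge AS$. Put $e_l=e_0+l$ and $L=\max(e_*-e_0,0)$, and use the separators of Lemma 2 b).

A group has at most $2^{dl}$ cuts of level $l\le L$. The total contribution of these levels to (7) is at most

$$C\sum_{l=1}^L2^{dl-me_l}\le C2^{-de_0}\sum_{e=0}^{e_*}2^{(d-m)e}\le C/A, \tag{9}$$

with $C$ independent of $A$.

Now let $e_*$ be least with $2^{de_*}\ge n$, so that $\delta_L\le C_0n^{-m/d}$. Split the points in each cube of level 0 into groups of size at most $\lceil n2^{-de_0}\rceil$, using at most $2\cdot2^{de_0}$ groups in all. In each group the cuts of level $L+1$ contribute at most $6\delta_Ln2^{-de_0}\le C/A$. Thus (7) holds for large $A$, and

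$$P(n,k,0)\le CS\log^4(2n). \tag{10}$$

Here $S\le C\log(2n)$ if $m=d$, and $S\le Cn^{1-m/d}$ if $m<d$.

### A.5 Approximate registration

Let $\varepsilon>0$. There is a grid of $n_\varepsilon\le C\varepsilon^{-d/\min(m,1)}$ points such that every $z$ has a grid point $z'$ with $|f(z)-f(z')|\le\varepsilon/2$ for all $f\in\mathcal F$. Lemma 1 gives

$$P(\infty,k,\varepsilon)\le P(n_\varepsilon,k,\varepsilon/2)\le P(n_\varepsilon,k,0). \tag{11}$$

Together with Section A.4, this proves a) and b).

Let $m<d$, put $q_1=\varepsilon^{-2(d-m)/(d+m)}$, and consider $n_\varepsilon$ curves of a family. Use the levels leading to (9), with $e_*$ least such that $2^{-e_*}\le\varepsilon^{2/(d+m)}$. Then

$$S\le Cq_1,\qquad (\delta_L/\varepsilon)^2\le Cq_1,$$

and $\delta_L\le1/8$ if $A$ is large. Keep the end heights unchanged, and for $1\le j\le k$ put

$$b_j(i)=T_La_j(z_i)+(-1)^j\delta_L .$$

This lowers each peak and raises each valley by an amount in $[0,2\delta_L]$, so successive heights still differ by at least $1/2$.

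We may now take $\eta$ arbitrarily small in Lemma 3. By (9), condition (7) holds with one group for each cube of level 0. We obtain curves $v_i$ with heights $b_j(i)$ that span at most $Cq_1\log^4(2n_\varepsilon)$ dimensions. After applying a suitable common warping function within each group, we may assume that no two curves in the whole sample have a feature at the same location.

Let $\phi_i$ be a sum of narrow triangular bumps centered at the features of $v_i$, with signed heights $a_j(z_i)-b_j(i)$. Choose all the bumps, for all $i$, with disjoint supports in the interior of the interval. Then $v_i+\phi_i$ has $k$ features and heights $a_j(z_i)$, so it equals $x_{z_i}\circ h_i$ for some $h_i\in\mathcal H$.

Take $\Gamma$ from (JL) with $\rho=\min\{1,\varepsilon/(4\delta_L)\}$. Because the supports are disjoint,

$$\Big\|\phi_i-\sum_l\Gamma_{il}\phi_l\Big\|\le2\delta_L\rho\le\varepsilon/2 .$$

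The functions $\sum_l\Gamma_{il}\phi_l$ span at most $\operatorname{rank}\Gamma\le Cq_1\log(2n_\varepsilon)$ dimensions. By (11), $P(\infty,k,\varepsilon)\le Cq_1\log^4(2q_1)$.

Finally, $P(n,k,\varepsilon)\le k+2$, since Lemma 1 registers every curve to a polygon with fixed knots. These two bounds and (10) give the upper bound in c). ∎

## 7 Appendix B: Lower bounds

### B.1 Proof of Proposition 2

The argument adapts the mistake bound for a perceptron with a moving target; see, for example, Cavallanti, Cesa-Bianchi and Gentile (2007). The inner product comes from optimal design.

Take the interval to be $[0,1]$. Given a tuple, there are warping functions such that the path $Y(t)=(x_i[h_i(t)])_{i\le N}$ stays within $\varepsilon$ of a path $v(t)$ in a subspace $E\subset\mathbb R^N$ with $1\le\dim E\le p$.

By the equivalence theorem of Kiefer and Wolfowitz (1960), there are weights $\pi_i\ge0$ with sum one such that the form $\langle u,u'\rangle=\sum_i\pi_iu(i)u'(i)$ satisfies

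$$\|u\|^2\le p\,\langle u,u\rangle\qquad\text{for all } u\in E.$$

In particular the form is an inner product on $E$. Write $|u|^2=\langle u,u\rangle$. There are $\psi_i\in E$ with $|\psi_i|^2\le p$ and $u(i)=\langle u,\psi_i\rangle$ for all $u\in E$.

Let $U(t)$ be the orthogonal projection of $Y(t)$ on $E$. Then $U$ is continuous, $U(0)=0$, and $|U-v|\le|Y-v|\le\varepsilon$. Hence $\|U(t)-Y(t)\|\le(1+\sqrt p)\varepsilon\le\beta$.

*Tracking the path.* Start with $t_0=0$ and $W_0=0$. Given $t_a<1$ and $W_a\in E$ with $\|U(t_a)-W_a\|<\beta$, let $t_{a+1}$ be the first later time at which $\|U-W_a\|=\beta$, or 1 if there is none. If $t_{a+1}=1$, stop.

Otherwise start from $W=W_a$. As long as some coordinate $i$ of $U(t_{a+1})-W$ has modulus at least $\beta$, add $\pm(\beta/p)\psi_i$ to $W$, with the sign of that coordinate. Each such correction lowers $|U(t_{a+1})-W|^2$ by at least $2\beta^2/p-\beta^2/p=\beta^2/p$. The batch of corrections therefore ends, and we call the result $W_{a+1}$.

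From $t_a$ to $t_{a+1}$, the quantity $|U-W_a|^2$ increases by

$$\big\langle Y(t_{a+1})-Y(t_a),\ U(t_{a+1})+U(t_a)-2W_a\big\rangle\le2\beta\sum_i\pi_i\,|Y_i(t_{a+1})-Y_i(t_a)|.$$

Here $Y$ may replace $U$ in the first argument because the second lies in $E$. These increases total at most $2\beta T$, so there are at most $J$ corrections in all. Every batch is nonempty, so the process reaches time 1. By construction, $\|Y(t)-W_a\|\le2\beta$ on $[t_a,t_{a+1}]$.

*Counting.* For each correction, record its index, its sign, and whether it ends a batch. There are at most $(4N+1)^J\le(5N)^J$ such lists.

Record also the coordinates of $\psi_1,\ldots,\psi_N$ in an orthonormal basis of $E$, padded with zeros to length $p$ and rounded toward zero to multiples of $1/(2J)$. There are at most $(5J\sqrt p)^{Np}$ such arrays.

Rounding changes each $\psi_i(l)=\langle\psi_i,\psi_l\rangle$ by at most $p/J$. The two records thus determine vectors $\widetilde W_a$ with $\|\widetilde W_a-W_a\|\le\beta$, and $\|Y(t)-\widetilde W_a\|\le3\beta$ on $[t_a,t_{a+1}]$. If two tuples have the same records, a warping function that matches their partitions brings their paths within $6\beta$ of each other. ∎

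### B.2 Test families

For an integer $K\ge1$, divide $Z$ into $N=K^d$ equal cubes with centers $z_i$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. For a small constant $c_1\le1/2$ and $\delta=c_1K^{-m}$, all the functions

$$1+\delta\sum_ib_i\,\varphi[K(z-z_i)],\qquad b\in\{0,1\}^N,$$

belong to $\mathcal F$.

Use such functions as the heights of the $\lceil k/2\rceil$ peaks. Put $a_j=0$ for even $j$, and $a_{k+1}=1$ if $k+1$ is odd. Polygonal interpolation then gives a family for every binary array $(b_{ij})$, in which $x_{z_i}$ has peak heights $1+\delta b_{ij}$. These curves start at zero and have total variation at most $3k$.

Suppose that $x$ and $x'$ are warped versions of two such curves and that $\|x-x'\|<1/2$. At the points $\tau_0,\ldots,\tau_{k+1}$ of $x$, the curve $x'$ lies alternately below and above $1/2$. Since $x'$ crosses $1/2$ exactly $k+1$ times, each peak of $x$ lies in the excursion of $x'$ above $1/2$ that has the same number. The same holds with the roles exchanged. It follows that

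$$|a_j(x)-a_j(x')|\le\|x-x'\|\qquad\text{for odd } j\le k. \tag{12}$$

### B.3 The lower bound in Theorem 1 c)

Take $K=\lfloor q^{1/(d-m)}\rfloor$. The definition of $q$ gives

$$N\le n,\qquad N\delta\ge cq,\qquad \delta^2\ge c_1^2\,q\,\varepsilon^2 .$$

Put $p=P(n,k,\varepsilon)$ and $\beta=\delta/8$. If $p>N$, or if $(1+\sqrt p)\varepsilon>\beta$, these inequalities give $p\ge cq$.

Otherwise Proposition 2 applies with $T=3k$ and $J=48pk/\delta$. Since $6\beta<\delta\le1/2$, (12) shows that different arrays give tuples in different classes. Hence

$$\tfrac12Nk\log2\le\frac{48pk}{\delta}\log(5N)+Np\log(5J\sqrt p).$$

Both $N$ and $1/\delta$ are at most $Cq^C$, while $p\le N$ and $q\le k$. Therefore

$$p\ge c\min\Big\{\frac{N\delta}{\log(2q)},\ \frac{k}{\log(2k)}\Big\}\ge\frac{c\,q}{\log(2q)} .\qquad ∎$$

### B.4 Proof of Proposition 1

Register every curve to the polygon through its heights at fixed knots. The polygons span at most $\min(n,k+2)$ dimensions. If $\varepsilon>0$, choose $e_0$ least with $\delta_0\le\varepsilon$, and replace each $a_j$ by $T_0a_j$. This moves each polygon by at most $\varepsilon$, and the new polygons span at most $C2^{de_0}\le C\varepsilon^{-d/m}$ dimensions.

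For the lower bound we may assume that $q_0$ is large. Let $K$ be the largest power of two with $N\le\min(n,\lceil k/2\rceil)$ and $\delta\ge4\varepsilon$. Then $N\ge cq_0$. For the first $N$ peaks choose the array $(1+H_{il})/2$, where $H$ is a Hadamard matrix of order $N$.

Evaluate the fitted curves at the common locations of these peaks, and subtract $1+\delta/2$. This gives a matrix of rank at most $p+1$ whose entries are within $\varepsilon$ of those of $\delta H/2$. All singular values of $\delta H/2$ equal $\delta\sqrt N/2$. Comparing Frobenius norms yields

$$(N-p-1)N\delta^2/4\le N^2\varepsilon^2,$$

so that $p+1\ge3N/4$. ∎

## 8 Appendix C: Proof of Theorem 2

### C.1 Recovering a smooth warping function

We need a uniform version of the classical stability of Morse functions.

**Lemma 4:** Given $M_2\ge M_1$, there are $0<\omega<\rho\le1/8$, depending only on $r,M_1,M_2,\kappa$, with the following property. Let $x$ be a curve of the family, and suppose that

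- $\|y\|_{r+3}\le M_2$ and $\|y-x\|\le\omega$;
- $y=x$ at $0$ and at $k+1$;
- for $1\le j\le k$ there is a point $t_j$ with $|t_j-j|\le\omega$, $Dy(t_j)=0$ and $y(t_j)=x(j)$.

Then the $t_j$ are the only zeros of $Dy$, we have $(-1)^jD^2y>0$ on $[j-\rho,j+\rho]$, and $y=x\circ h$ for some $h\in\mathcal H$ with $\|h-\mathcal I\|_r\le\kappa$.

*Proof:* By (4), $Dx(j)=0$ and $(-1)^jD^2x(j)\ge1/M_1$. Using (3), fix $\rho$ so that $(-1)^jD^2x\ge1/(2M_1)$ for $|t-j|\le4\rho$.

The interpolation inequalities for derivatives, applied on unit intervals, show that $\|y-x\|_2\to0$ as $\omega\to0$, uniformly in $k$. For small $\omega$ we therefore have $(-1)^jD^2y\ge1/(4M_1)$ for $|t-j|\le4\rho$, and $Dy$ has the sign of $Dx$ at distance at least $\rho$ from $\{1,\ldots,k\}$. So $y$ has exactly the features $t_j$, and has the heights of $x$. Lemma 1 gives $h$ with $y=x\circ h$.

By (4), $|x(t)-x(t')|\ge|t-t'|^2/(4M_1)$ within each $[j,j+1]$. If $h(t)\in[j,j+1]$, this interval contains a point $t'$ within $\omega$ of $t$, and $|x[h(t)]-x(t')|\le(1+M_1)\omega$. Hence $\|h-\mathcal I\|\le C\sqrt\omega$, which we may take below $\rho/2$.

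We next bound $\|h\|_{r+1}$. At distance at least $\rho$ from $\{1,\ldots,k\}$, we have $|Dx[h(t)]|\ge\rho/(2M_1)$, and the inverse function theorem gives a uniform bound.

For $|t-j|\le4\rho$, write $(-1)^j[x-x(j)]=U^2$ and $(-1)^j[y-x(j)]=W^2$, where

$$U(t)=(t-j)\Big\{\int_0^1(1-u)\,\big|D^2x[j+u(t-j)]\big|\,du\Big\}^{1/2}$$

and $W$ is defined in the same way from $y$ and $t_j$. Both are uniformly bounded in $C^{r+1}$, and $DU=|Dx|/(2|U|)\ge c$. Thus $h=U^{-1}\circ W$ is uniformly bounded in $C^{r+1}$ for $|t-j|\le2\rho$.

A second interpolation gives $\|h-\mathcal I\|_r\le\kappa$ for small $\omega$. ∎

### C.2 Assigning times to latent values

Choose $\lambda>1$ with $\mu=m-\lambda(r+3)d>0$, and define the levels by (8). The integer $e_0$ and a number $0<\beta\le1/8$ will be chosen below. We work in one cube $Q$ of level 0 at a time.

Give $Q$ the *window* $[0,\beta]$. Whenever a cube has a window, divide that window into equal parts, one for each subcube of the next level. Give each subcube $Q'$ the closed middle third of its part as its window. The windows of $Q_0(z),Q_1(z),\ldots$ intersect in a single point $\sigma(z)\in(0,\beta)$, and $\sigma$ is Borel measurable.

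Let $\psi_{Q'}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one near the window of $Q'$ and supported in the interior of its part. Bumps of the same level have disjoint supports, and at level $l$,

$$\|\psi_{Q'}\|_{r+3}\le C\,(3^l2^{de_l}/\beta)^{r+3}.$$

For $z\in Q$ and $1\le j\le k$, define

$$B_j(z,u)=(a_j)_Q(z)+\sum_{l\ge1}\ \sum_{Q'\subset Q\text{ of level }l}\psi_{Q'}(u)\,(a_j)_{Q'}(z). \tag{13}$$

By (6), the series has supremum norm at most $C\delta_0$. Its $C^{r+3}$ norm in $u$ is at most

$$C\beta^{-(r+3)}\sum_{l\ge1}3^{l(r+3)}\,2^{-\mu e_{l-1}}, \tag{14}$$

which tends to zero as $e_0\to\infty$ for fixed $\beta$. Near $u=\sigma(z)$, the term of level $l$ is constant in $u$ and equals $(a_j)_{Q_l(z)}(z)$. Hence

$$B_j[z,\sigma(z)]=a_j(z),\qquad \partial_uB_j[z,\sigma(z)]=0. \tag{15}$$

### C.3 The registered curves

Let $x_Q$ be the curve of the family at the lower corner of $Q$. For $|t-j|\le1/2$, Taylor's formula gives $x_Q(t)=x_Q(j)+(t-j)^2R_j(t)$ with $\|R_j\|_{r+3}\le M_1$. Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Writing $\sigma=\sigma(z)$, put

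$$\begin{aligned}
y_z(t)=x_Q(t)&+\sum_{j\in\{0,k+1\}}\chi(t-j)\,[a_j(z)-x_Q(j)]\\
&+\sum_{j=1}^k\chi(t-j)\Big\{[\sigma^2-2\sigma(t-j)]R_j(t)+B_j(z,t-j)-x_Q(j)\Big\}.
\end{aligned} \tag{16}$$

For $|t-j|\le1/4$ and $1\le j\le k$, this reads

$$y_z(t)=(t-j-\sigma)^2R_j(t)+B_j(z,t-j).$$

By (15), $y_z$ has value $a_j(z)$ and derivative zero at $t_j=j+\sigma$. It also agrees with $x_z$ at both endpoints.

As long as $\delta_0$ and (14) are at most one, $\|y_z\|_{r+3}\le M_2$ for a constant $M_2$ depending only on $r$ and $M_1$. Moreover, by (3),

$$\|y_z-x_z\|\le C(\beta+2^{-e_0}+\delta_0),$$

with $C$ independent of $\beta$ and $e_0$. Take $\omega$ and $\rho$ from Lemma 4. Then choose $\beta\le\omega$ small, and finally $e_0$ large, so that the lemma applies. None of these choices depends on $k$. We obtain $y_z=x_z\circ h_z$ with $\|h_z-\mathcal I\|_r\le\kappa$.

### C.4 Proof of part a)

Truncating (13) after level $L$ changes $y_z$ by at most $C\delta_L$. For $z\in Q$, the truncated curve is a linear combination of fixed functions of $t$. Its coefficients are $1,\sigma(z),\sigma(z)^2,a_0(z),a_{k+1}(z)$ and the values at $z$ of bases of $\Pi_0,\ldots,\Pi_L$.

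Collecting these functions over the $2^{de_0}$ cubes $Q$ gives nested linear spaces of dimension at most $C(L+1)$. By (8), $\delta_L$ decreases doubly exponentially in $L$. This proves the bound (5) for the curves $y_z$.

For consistency, let $\mathcal S$ consist of all $C^2$ curves $y$ such that $Dy>0$ on $[0,1]$ and, for $1\le j\le k$,

$$(-1)^jD^2y>0\ \text{ on } [j,j+\rho],\qquad (-1)^jDy>0\ \text{ on } [j+\rho,j+1].$$

This set is convex, and each of its elements has $k$ features. It contains every $y_z$, by Lemma 4 and because $0<\sigma(z)<\rho$. It contains no $x_z$, because $Dx_z(1)=0$.

Let $\mathcal X$ be the union of $\mathcal S$ and the family. Put $\mathcal R=\mathcal I$ on $\mathcal S$. For a curve $x$ of the family put $\mathcal R(x)=h_z$, where $z$ is the lexicographically least point with $x_z=x$. This selection is Borel measurable, since $z\mapsto x_z$ is continuous on a compact set, and $z\mapsto h_z$ is Borel by construction. The set of registered curves is exactly $\mathcal S$, so $\mathcal R$ is consistent.

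### C.5 Proof of part b)

Let $L$ be least with $2^{d(e_{L+1}-e_L)}\ge n$. By (8), $L+1\le C\log\log(3n)$. Assign to the sample points $z_i$ in each cube of level $L$ distinct subcubes $Q_i'$ of that cube, of level $L+1$. These need not contain the points assigned to them. Redefine $\sigma(z_i)$ as the midpoint of the window of $Q_i'$.

In (13), replace all levels beyond $L$ by

$$\sum_{i:\,z_i\in Q}\psi_{Q_i'}(u)\,[a_j(z_i)-T_La_j(z_i)].$$

This term obeys the bounds for level $L+1$, and (15) holds at every sample point. Section C.3 therefore gives $y_{z_i}=x_{z_i}\circ h_i$ with $\|h_i-\mathcal I\|_r\le\kappa$. The new term does not depend on $z$, so the curves $y_{z_i}$ span at most $C(L+1)$ dimensions. ∎
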